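# Four reads per sample: estimating the principal subspace of a centered log-ratio matrix under unknown sample-specific distortions

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis of microbiome data is usually based on the centered log-ratio (CLR) matrix, which must be inferred from sequencing counts. Existing guarantees require many reads in each sample and a known relation between abundance and read probability. This paper lets the read probabilities of each sample be an unknown smooth increasing function of the corresponding row of a low-rank matrix. The function may be different in every sample.

We assume a fixed rank $r\ge2$, functions with bounded derivatives and slope bounded below, sample scores that are not concentrated on the union of a line and a hyperplane, and taxon loadings that fill a convex body. The number $p$ of taxa and the total number $N$ of reads satisfy $N^\kappa\le p\le N^{1-\kappa}$. Under these conditions, four reads per sample are necessary and sufficient for estimating the principal subspace. With four or more, a polynomial-time estimator has squared $\sin\Theta$ risk of order $p/N$, which is optimal even for the undistorted model with known scores. With three, no estimator is uniformly consistent. Under independent bounded dropout factors, the minimax rate is $p/N_*$ with $N_*=\sum_i\min(N_i,p)$, provided that $N_*^{1/3+\kappa}\le p\le N_*^{1-\kappa}$.

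## 1. Introduction

A microbiome study records, for each of $n$ samples, how many sequencing reads were assigned to each of $p$ taxa. The main directions of variation among the samples are commonly described by the leading right singular vectors of the CLR matrix [1]. This matrix is not observed. Shallow sequencing leaves most counts at zero, and DNA dropouts remove taxa at rates that may depend on their abundance and on the sample.

Li, Li and Cao [15] assume that the CLR matrix has low rank and estimate it by nuclear-norm penalized likelihood. For fixed rank and proportions of order $1/p$, they state a bound of order $(n+p)\log(n+p)/N$ for the squared error of its singular subspace. At a fixed depth per sample, this bound does not improve as samples are added, because every new sample brings new parameters [17]. The method also relies on the logarithm being the correct scale. Cao, Zhang and Li [4] place the low-rank assumption on the compositions themselves, and dropouts that depend on abundance generally invalidate both models.

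Sharper results are available when the link between the low-rank matrix and the data is known. For generalized latent factor models, Huang and Gu [10] obtain optimal rates up to logarithms with polylogarithmically many observations per row, and Cui and Xu [6] analyze marginal likelihood with polynomially many. For topic models, where the link is linear, Ke and Wang [12] obtain the optimal rate up to a logarithm for documents of length at least $\log^3n$. Kenney, Gu and Huang [13] correct principal components of transformed abundances for Poisson noise by moment methods.

Factor analysis up to unknown monotone transformations goes back to Kruskal and Shepard [14], and has matrix completion versions [7, 8]. These methods fit the individual rows, which is not possible with a few reads. Mixtures can be identified from a few conditionally independent observations under completeness conditions [9] or when they have finitely many components [22]. Neither condition is available here. We know of no earlier consistency result that combines bounded depth with sample-specific unknown links.

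In this paper, we estimate the principal subspace without estimating any sample's composition, scores or link. Under the assumptions in Section 4, the minimax rate is $p/N$ as soon as every sample has four reads, and three reads are not enough. We also determine the rate under random dropouts in a range of dimensions. Finally, we show that the counts reveal which power transformation, if one is common to all samples, makes the compositions low rank.

The method starts from the fact that the gradient of a single-index function is parallel to its index, as in average derivative estimation [19]. For products of such functions, this gives a symmetry of mixed derivatives of the type studied by John [11]. We use it as a moment condition free of all sample-specific parameters, in the spirit of functional differencing [3]. The difficulty is that the derivatives are taken with respect to the loadings, which are themselves the unknowns.

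## 2. A Multinomial Model with Sample-Specific Links

Sample $i$ has $N_i$ reads, and $N=\sum_iN_i$. We condition on these depths. The count vectors are independent, with

$$
W_i\sim\mathrm{Mult}(N_i,X_i^*),\qquad X^*_{ij}=\frac1p\,g_i(u_i^\top v_j). \tag{1}
$$

The scores $u_i\in\mathbb R^r$, the loadings $v_j\in\mathbb R^r$ and the increasing links $g_i$ are fixed and unknown. Each link is normalized so that $X_i^*$ is a probability vector. Let $U$ and $V$ have rows $u_i^\top$ and $v_j^\top$. The target is the *principal subspace*

$$
\mathcal V=\text{column span of }(I_p-p^{-1}\mathbf 1\mathbf 1^\top)V .
$$

We measure error by $\|\sin\Theta(\hat{\mathcal V},\mathcal V)\|_F^2$, which is half the squared Frobenius distance between the two orthogonal projections.

Suppose that the true CLR matrix is $Z^*=\tau UV^\top$, with $U$ of rank $r$ and $V$ centered. Then $\mathcal V$ is its right singular subspace, and the model of [15] is the case $g_i(t)\propto e^{\tau t}$. If sample $i$ detects a taxon with efficiency $q_i(Z^*_{ij})$, the link becomes $g_i(t)\propto q_i(\tau t)e^{\tau t}$. Affine links give a low-rank composition matrix, as in [4].

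We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. For $x,y\in\mathbb R^r$, put $x\wedge y=(xy^\top-yx^\top)/\sqrt2$. This matrix vanishes exactly when $x$ and $y$ are linearly dependent.

## 3. Estimation of the Principal Subspace and the Computational Algorithm

### 3.1 An identity involving four reads

Suppose that we have some coordinates $w_j$ for the taxa, with $v_j=\Phi(w_j)$ for an unknown diffeomorphism $\Phi$. In these coordinates, sample $i$ is described by $\Gamma_i(w)=g_i(u_i^\top\Phi(w))$. Its gradient is a multiple of $D\Phi(w)^\top u_i$. Therefore $f=D\Phi(w_1)^{-1}\Phi$ satisfies

$$
\{Df(w)^\top\nabla\Gamma_i(w_1)\}\wedge\nabla\Gamma_i(w)=0\qquad\text{for every }i\text{ and }w. \tag{2}
$$

The left side is linear in $f$ and quadratic in the composition. Its squared norm has degree four in the composition, so its average over samples can be estimated from four reads per sample. We will show that (2) forces $f$ to be an affine function of the loadings.

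### 3.2 The algorithm

Put the reads of each sample in random order and cut them into blocks $x=(x_1,\dots,x_4)\in[p]^4$, discarding any remainder. Assign each block independently and uniformly to one of three folds. Let $T_k$ be the number of blocks in fold $k$, and let $\mathbb P_k$ denote the average over them.

Given the constants $r,\kappa,B$ of Section 4, set

$$
\varepsilon=\sqrt{p/N},\quad \eta=\varepsilon\log N,\quad h=N^{-\kappa/(100r)},\quad \lambda=\varepsilon N^{-\kappa/4},\quad s=\lceil110r/\kappa\rceil .
$$

Let $\rho>0$ be a sufficiently small constant, depending on $r$ and $B$. Standard basis vectors are denoted by $e_j$.

**Step 1: local contrasts.** Let

$$
\hat M=\tfrac p2\,\mathbb P_1(e_{x_1}e_{x_2}^\top+e_{x_2}e_{x_1}^\top).
$$

Let $\hat y_j$ be row $j$ of $\sqrt p\,(\hat M-\eta I)_+^{1/2}$, where the subscript denotes the positive part. This is a form of spectral thresholding [5].

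Put $\mathcal C(j)=\{j':|\hat y_{j'}-\hat y_j|\le\rho^2\}$, and call $j$ *dense* if $|\mathcal C(j)|\ge\rho^{2r+1}p$. Among dense $j_0,\dots,j_r$ with $|\hat y_{j_a}-\hat y_{j_0}|\le\rho$, maximize the Gram determinant of the $r$ vectors $\hat y_{j_a}-\hat y_{j_0}$. Define $\phi:[p]\to\mathbb R^r$ by

$$
\phi_a(j)=\frac p\rho\left\{\frac{1\{j\in\mathcal C(j_a)\}}{|\mathcal C(j_a)|}-\frac{1\{j\in\mathcal C(j_0)\}}{|\mathcal C(j_0)|}\right\}.
$$

**Step 2: coordinates.** Put $\hat w_j=p\,\mathbb P_2[1\{x_1=j\}\phi(x_2)]$.

**Step 3: gradient weights.** Let $K(t)=(1-|t|)_+$, and let $\Pi(t)$ list the monomials of degree less than $s$ in $t\in\mathbb R^r$. With $t_{lj}=(\hat w_j-\hat w_l)/h$, define the local polynomial weights

$$
\ell_l(j)=h^{-1}P_1\Big\{\frac1p\sum_{j'}K(t_{lj'})\Pi(t_{lj'})\Pi(t_{lj'})^\top\Big\}^{-1}K(t_{lj})\Pi(t_{lj}), \tag{3}
$$

where $P_1$ selects the $r$ linear coefficients. Thus $p^{-1}\sum_j\ell_l(j)P(\hat w_j)=\nabla P(\hat w_l)$ for every polynomial $P$ of degree less than $s$.

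**Step 4: fourth moments.** Let $\hat Q_l$ be the self-adjoint operator on $r\times r$ matrices with

$$
\langle A,\hat Q_lA\rangle=\mathbb P_3\big\langle A^\top\ell_1(x_1)\wedge\ell_l(x_2),\ A^\top\ell_1(x_3)\wedge\ell_l(x_4)\big\rangle .
$$

**Step 5: ridge regression.** Over the Sobolev space $H^s(\mathbb R^r;\mathbb R^r)$, let $\hat f$ minimize

$$
\frac1p\sum_{l=1}^p|\hat Q_lDf(\hat w_l)|^2+|Df(\hat w_1)-I|^2+\lambda^2\|f\|_{H^s}^2 . \tag{4}
$$

Put $\hat v_j=\hat f(\hat w_j)$, and let $\hat{\mathcal V}$ be the centered column span of the matrix with rows $\hat v_j^\top$. If a step is undefined or this span has dimension less than $r$, return an arbitrary $r$-dimensional subspace.

Apart from the penalty, (4) depends on $f$ through $pr^2$ continuous linear functionals. It therefore reduces to a linear system of that size in their representers. For fixed $r$ and $\kappa$, the algorithm uses polynomially many arithmetic operations and kernel evaluations.

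## 4. Theoretical Properties of the Proposed Estimator

Fix $r\ge2$, $\kappa\in(0,1/2)$ and $B>1$. Constants $c,C>0$ depend only on these numbers.

**Assumption 1 (links).** Each $g_i$ belongs to $C^s[-2,2]$, with $g_i'\ge1/B$ and $|g_i^{(a)}|\le B$ for $0\le a\le s$.

**Assumption 2 (scores).** We have $|u_i|\le1$ and, for all unit vectors $a,b\in\mathbb R^r$,

$$
\sum_i\frac{N_i}N\,(a^\top u_i)^2\,|b\wedge u_i|^2\ge\frac1B .
$$

**Assumption 3 (loadings).** The $v_j$ lie in a compact convex subset $\Omega$ of the unit ball that contains a ball of radius $1/B$. For every $v\in\Omega$ and $p^{-1/(2r)}\le t\le1$,

$$
\#\{j:|v_j-v|\le t\}\ge p\,t^r/B .
$$

Assumption 2 says that the scores are not concentrated on the union of a hyperplane $a^\perp$ and a line $\mathbb Rb$. Such configurations must be excluded at any depth. If all scores lie in this union, replace $v_j$ by $v_j+\theta(b^\top v_j)a$, where $\theta$ is smooth and nonlinear with $|\theta'|\le1/2$. Each row of $UV^\top$ then changes by an increasing transformation, which its link can absorb, while $\mathcal V$ changes. In particular, the case $r=1$ is not identifiable.

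For a suitable $B$, Assumption 3 holds with probability tending to one if the loadings are drawn independently from a density bounded below on $\Omega$. Neither the density nor $\Omega$ needs to be known.

### 4.1 Estimation bound under the exact low-rank model

**Theorem 1.** *Suppose that model (1) and Assumptions 1–3 hold, that $N_i\ge4$ for all $i$, and that $N^\kappa\le p\le N^{1-\kappa}$. Then*

$$
\mathbb E\|\sin\Theta(\hat{\mathcal V},\mathcal V)\|_F^2\le C\,\frac pN .
$$

For the exponential link, this removes both the term $n/N$ and the logarithm from the bound in [15], under the additional Assumptions 2 and 3. The depths need not be comparable.

### 4.2 Estimation bound under dropouts and overdispersion

Now suppose that the reads of sample $i$ are drawn from

$$
X_{ij}=\frac{\xi_{ij}X^*_{ij}}{\sum_{j'}\xi_{ij'}X^*_{ij'}},\qquad \xi_{ij}\in[0,B]\text{ independent},\quad\mathbb E\xi_{ij}=1, \tag{5}
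$$

with any convention if the denominator vanishes. The laws of the $\xi_{ij}$ are unknown and may all differ. For example, suppose that taxon $j$ survives in sample $i$ with probability $q_i(Z^*_{ij})$, where $q_i$ is smooth, nondecreasing and bounded below. This is (5) with $g_i(t)\propto q_i(\tau t)e^{\tau t}$.

In this model, keep $\min(N_i,p)$ reads from sample $i$, and assign whole samples to the folds. Put $N_*=\sum_i\min(N_i,p)$, and use $N_*$ in place of $N$ in the tuning parameters.

**Theorem 2.** *Suppose that model (5) and Assumptions 1–3 hold, with weights $\min(N_i,p)/N_*$ in Assumption 2. If $N_i\ge4$ for all $i$ and $N_*^{1/3+\kappa}\le p\le N_*^{1-\kappa}$, then*

$$
\mathbb E\|\sin\Theta(\hat{\mathcal V},\mathcal V)\|_F^2\le C\,\frac p{N_*} .
$$

For a common depth $m$, this rate is of order $p/(nm)+1/n$.

### 4.3 Lower bounds

**Theorem 3.** *Let $B$ be sufficiently large in terms of $r$ and $\kappa$, and let $p$ be sufficiently large.*

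*(a) Fix any depths and scores satisfying Assumption 2, with $p\le N$. In model (1) with these known scores and $g_i(t)\propto e^t$, the minimax risk over loadings satisfying Assumption 3 is at least $cp/N$.*

*(b) In model (5), the same statement holds with $N_*$ in place of $N$, the supremum also being over the laws of the $\xi_{ij}$.*

*(c) If $1\le N_i\le3$ for all $i$ and $n$ is sufficiently large, the minimax risk in model (1) under Assumptions 1–3 is at least $c$.*

Thus the rates in Theorems 1 and 2 are optimal, and the number four cannot be lowered.

### 4.4 Estimation of the transformation

Suppose that $g_i^\alpha$ is affine for every $i$, with a common unknown exponent $\alpha$. Equivalently, $g_ig_i''=(1-\alpha)(g_i')^2$. We use this equation as the definition, so that $\alpha=0$ is the CLR model and $\alpha=1$ is the low-rank composition model.

Apply the local polynomial regression of Step 3 to the points $\hat v_j$, centered at $\hat v_1$. Let $k_0\in\mathbb R^p$, $k_1\in\mathbb R^{p\times r}$ and $k_2\in\mathbb R^p$ be its weights for the value, gradient and Laplacian. Put

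$$
\hat\alpha=1-\frac{k_0^\top\hat Mk_2}{\operatorname{tr}(k_1^\top\hat Mk_1)} .
$$

**Corollary 4.** *Under the conditions of Theorem 1, if the links have a common exponent $\alpha$, then $|\hat\alpha-\alpha|\le N^{\kappa/20}\sqrt{p/N}=o(1)$ with probability tending to one.*

## 5. Discussion

Four reads say almost nothing about one sample, and each sample in (1) carries an unknown function. Nevertheless, under our assumptions, the subspace shared by the samples can be estimated at the same rate as when their scores and links are known. The subspace is the natural target in this model. The singular values of $Z^*$ are not identified, since a link can absorb a rescaling of its row.

The results have several limits. The rank is fixed and known, and the read probabilities are at most a constant multiple of $1/p$. Baseline abundances must be part of the low-rank matrix, so arbitrary taxon-specific efficiencies are not covered. The required smoothness and the constants have not been optimized, and the algorithm has not been evaluated numerically. Theorem 3(c) uses links that vary between samples and makes no claim about a known link. We do not know whether the restriction $p\ge N_*^{1/3+\kappa}$ in Theorem 2 is needed.

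## References

1. J. Aitchison. Principal component analysis of compositional data. *Biometrika* 70 (1983).
2. R. Bhatia. *Matrix Analysis*. Springer, 1997.
3. S. Bonhomme. Functional differencing. *Econometrica* 80 (2012).
4. Y. Cao, A. Zhang, H. Li. Multisample estimation of bacterial composition matrices in metagenomics data. *Biometrika* 107 (2020).
5. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43 (2015).
6. C. Cui, G. Xu. Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.
7. R. Ganti, L. Balzano, R. Willett. Matrix completion under monotonic single index models. *NeurIPS* (2015).
8. S. Gunasekar, O. Koyejo, J. Ghosh. Preference completion from partial rankings. *NeurIPS* (2016).
9. Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76 (2008).
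10. C. Huang, Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
11. F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4 (1938).
12. Z. T. Ke, J. Wang. Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
13. T. Kenney, H. Gu, T. Huang. Poisson PCA: Poisson measurement error corrected PCA, with application to microbiome data. arXiv:1904.11745.
14. J. B. Kruskal, R. N. Shepard. A nonmetric variety of linear factor analysis. *Psychometrika* 39 (1974).
15. Y. Li, H. Li, Y. Cao. Multi-sample estimation of centered log-ratio matrix in microbiome studies. arXiv:2106.08360.
16. F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74 (2005).
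17. J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16 (1948).
18. S. Sternberg. *Lectures on Differential Geometry*. Prentice-Hall, 1964.
19. T. Stoker. Consistent estimation of scaled coefficients. *Econometrica* 54 (1986).
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
22. R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47 (2019).

## Appendix A. Proofs of Theorems

### A.1 Proof of Theorems 1 and 2

We prove both theorems together. In Theorem 2, write $N$ for $N_*$. A *unit* is a block in Theorem 1 and a sample in Theorem 2. Units are independent, and each contains at most $p$ blocks. In this proof and in the lemmas, $i$ indexes units and $\gamma_{ij}=g_i(u_i^\top v_j)$.

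Since the loss is at most $r$, we may take $N$ large. "With high probability" means outside an event of probability $O(e^{-c\log^2N})$. Polynomially many such statements hold simultaneously.

Let $G_k$ be the distribution on the units of fold $k$ with weights $\omega_i$ proportional to their numbers of blocks. Before splitting, each sample's share of the blocks is at least half its share of the reads. Apply Hoeffding's inequality to the fold sizes and to the fourth moments of the scores. With high probability, for every $k$ and all unit vectors $a,b$,

$$
T_k\ge N/32,\qquad\max_i\omega_i\le C\varepsilon^2,\qquad\int(a^\top u)^2|b\wedge u|^2\,dG_k\ge\frac1{4B}. \tag{6}
$$

We condition on such a split. In particular, $\int uu^\top dG_k\succeq I/(4B)$. Define

$$
M_{jj'}=\frac1p\int\gamma_{ij}\gamma_{ij'}\,dG_1,\qquad m_i=\frac1p\sum_j\gamma_{ij}\phi(j),\qquad\Psi(v)=\int g_i(u_i^\top v)\,m_i\,dG_2 .
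$$

Put $w_j=\Psi(v_j)$ and $\Delta=\varepsilon N^{-\kappa/3}$. The choice of tuning parameters gives

$$
\eta^2\le\Delta,\qquad\eta+p^{-1/(2r)}=o(h),\qquad h^{s-r-2}\le N^{-1}\le\Delta,\qquad h^{-4r-4}\Delta=o(\lambda),\qquad h^{-r-2}\lambda=o(\varepsilon). \tag{7}
$$

We use five lemmas, proved in Appendices B and C.

**Lemma 5 (sampling errors).**

*(a) If $F:[p]^4\to[-1,1]$ is independent of the data in fold $k$, then with high probability*

$$
\Big|\mathbb P_kF-\int p^{-4}\sum_xF(x)\prod_{a=1}^4\gamma_{ix_a}\,dG_k\Big|\le\Delta .
$$

*(b) With high probability, $\|\hat M-M\|\le\eta$.*

*(c) Given fold 1, $\mathbb E|\hat w_j-w_j|^2\le C\varepsilon^2$ for each $j$, and $\max_j|\hat w_j-w_j|\le\eta$ with high probability.*

**Lemma 6 (global coordinates).** *On the event in Lemma 5(b), Step 1 is well defined. The map $\Psi$ is a diffeomorphism on $\{|v|<2\}$, with $c|v-v'|\le|\Psi(v)-\Psi(v')|\le C|v-v'|$. Both $\Psi$ and $\Phi=\Psi^{-1}$ have $C^s$ norm at most $C$.*

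**Lemma 7 (local design).** *Let $\Lambda$ map $\{|v|<2\}$ into $\mathbb R^r$, with bi-Lipschitz constants $c,C$. Suppose that $|z_j-\Lambda(v_j)|\le C\eta$ for all $j$, and that $z$ is within $C\eta$ of $\Lambda(\Omega)$. Then, for every vector $\beta$,*

$$
\frac1p\sum_{j:\,|z_j-z|\le h/2}\{\beta^\top\Pi((z_j-z)/h)\}^2\ge ch^r|\beta|^2 .
$$

The image of $\Psi$ contains a $c$-neighborhood of $\Psi(\Omega)$. Hence, with high probability, we can define

$$
v_l'=\Phi(\hat w_l),\qquad J_l=D\Phi(\hat w_l),\qquad\Gamma_i(w)=g_i(u_i^\top\Phi(w)).
$$

Let $Q_l$ be the positive semidefinite operator given by

$$
\langle A,Q_lA\rangle=\int|A^\top\nabla\Gamma_i(\hat w_1)\wedge\nabla\Gamma_i(\hat w_l)|^2\,dG_3 .
$$

**Lemma 8 (fourth moments).** *With high probability, $\max_l\|\hat Q_l-Q_l\|\le\lambda$.*

**Lemma 9 (rigidity).** *Let $q(E)=\int|E^\top u\wedge u|^2dG_3$. Under (6), every $C^2$ map $\psi$ from an open subset of $\mathbb R^r$ to $\mathbb R^r$ satisfies, at each point,*

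$$
|D^2\psi|^2\le C\sum_{a=1}^rq(\partial_aD\psi).
$$

We work on the event where these conclusions hold.

*The population equation.* We have $\nabla\Gamma_i(\hat w_l)=g_i'(u_i^\top v_l')J_l^\top u_i$. If $E=J_1AJ_l^{-1}$, then

$$
A^\top J_1^\top u\wedge J_l^\top u=J_l^\top(E^\top u\wedge u)J_l .
$$

The slopes $g_i'$ and the singular values of $J_l$ are bounded above and below. Therefore

$$
c\,q(J_1AJ_l^{-1})\le\langle A,Q_lA\rangle\le C\,q(J_1AJ_l^{-1}). \tag{8}
$$

Since $q(I)=0$ and $Q_l$ is positive semidefinite, $Q_l(J_1^{-1}J_l)=0$.

*The ridge solution.* Multiply $J_1^{-1}\Phi$ by a smooth cutoff that equals one near $\Psi(\Omega)$ and is supported in the image of $\Psi$. This gives a function of $H^s$ norm at most $C$, with derivative $J_1^{-1}J_l$ at $\hat w_l$. By Lemma 8, its value in (4) is at most $C\lambda^2$.

The same bound holds for $\hat f$. Sobolev embedding and another use of Lemma 8 give

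$$
\|\hat f\|_{C^{s-r}}\le C,\qquad|D\hat f(\hat w_1)-I|\le C\lambda,\qquad\frac1p\sum_l|Q_lD\hat f(\hat w_l)|^2\le C\lambda^2. \tag{9}
$$

*The solution is nearly affine in the loadings.* Let $\Omega'$ be a closed $C\eta$-neighborhood of $\Omega$ containing every $v_l'$. It is convex. Put

$$
\psi=J_1\hat f\circ\Psi,\qquad E=D\psi-I,\qquad\delta=\sup_{\Omega'}|E| .
$$

For $A_l=D\hat f(\hat w_l)-J_1^{-1}J_l$, we have $J_1A_lJ_l^{-1}=E(v_l')$ and $Q_lA_l=Q_lD\hat f(\hat w_l)$. In particular, $|A_l|\le C\delta$. By (8), (9) and the Cauchy–Schwarz inequality,

$$
\frac1p\sum_lq(E(v_l'))\le C\lambda\delta,\qquad|E(v_1')|\le C\lambda. \tag{10}
$$

Write $q(\cdot)=|L\,\cdot|^2$, where $L$ is a linear map of norm at most one. By (9), $LE$ is bounded in $C^{s-r-1}$.

Fix $v\in\Omega'$. On the ball of radius $h$ about $v$, the Taylor polynomial of $LE$ of degree $s-r-2$ has error at most $C/N$. Apply Lemma 7 to each component of this polynomial, with $\Lambda$ the identity and $z_j=v_j'$. Its rescaled linear coefficients are $hL\partial_aE(v)$, so (10) gives

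$$
h^{r+2}\sum_aq(\partial_aE(v))\le C(\lambda\delta+N^{-2}).
$$

Lemma 9 now bounds $D^2\psi$ throughout $\Omega'$. Integrating along segments from $v_1'$ yields

$$
\delta\le C\lambda+Ch^{-r/2-1}(\sqrt{\lambda\delta}+N^{-1}).
$$

It follows that $\delta\le Ch^{-r-2}\lambda\le\varepsilon$. Thus $|\psi(v)-v-d|\le C\varepsilon$ on $\Omega'$ for some vector $d$. Since $\psi(v_j')=J_1\hat v_j$,

$$
|J_1\hat v_j-d-v_j|\le C(|\hat w_j-w_j|+\varepsilon)\qquad\text{for all }j. \tag{11}
$$

*The subspace error.* Let $V_c$ be the centered version of $V$. Assumption 3, applied at a small constant radius, gives $\sigma_r(V_c)^2\ge cp$. By (11), the centered estimate also has rank $r$. If $\hat P$ is the projection onto $\hat{\mathcal V}$, then

$$
\|\sin\Theta(\hat{\mathcal V},\mathcal V)\|_F^2\le\frac{|(I-\hat P)V_c|^2}{\sigma_r(V_c)^2}\le\frac Cp\sum_j|J_1\hat v_j-d-v_j|^2 .
$$

Take expectations, using (11) and Lemma 5(c). The exceptional events contribute $o(\varepsilon^2)$, so the risk is at most $C\varepsilon^2$. ∎

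### A.2 Proof of Theorem 3

**Parts (a) and (b).** Take $\Omega=[-r^{-1/2},r^{-1/2}]^r$. Fix $\lceil p/2\rceil$ loadings that include a regular grid in $\Omega$ with spacing of order $p^{-1/r}$. These alone ensure Assumption 3. Give the other taxa loadings $v_j=t\sigma_je_1$, with $\sigma_j=\pm1$ and $t$ small. The links $g_i\propto\exp$ satisfy Assumption 1.

By the Varshamov–Gilbert bound [21], there are $e^{cp}$ sign vectors with pairwise Hamming distance at least $cp$. Let $V,V'$ correspond to two of them. Since $\|V_c\|^2\le p$,

$$
\|\sin\Theta(\mathcal V',\mathcal V)\|_F^2\ge\min_{A,d}\frac1p\sum_j|v_j-Av_j'-d|^2 .
$$

Put $x=|A-I|^2+|d|^2$. The fixed taxa contribute at least $cx$ to this average, and the others contribute at least $(ct^2-Cx)_+$. Hence the squared distance is at least $ct^2$.

In model (1), the Kullback–Leibler divergence for one read is at most $Ct^2$. The total is therefore at most $CNt^2$. Fano's inequality [21], with $t^2$ a small multiple of $p/N$, proves (a).

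For (b), take $\xi_{ij}=1$ when $N_i\le p$. When $N_i>p$, let $\xi_{ij}e^{u_i^\top v_j}$ take values in $\{1/4,3\}$, with mean $e^{u_i^\top v_j}$. Then $\mathbb E\xi_{ij}=1$ and $\xi_{ij}\le3e$. The two probabilities are bounded away from zero and are Lipschitz in $v_j$.

The reads of such a sample depend on $V$ only through these $p$ independent variables. Their divergence is thus at most $Cpt^2$. The total is at most $CN_*t^2$, and Fano's inequality proves (b).

**Part (c).** Let $t_1,\dots,t_p\in[-1,1]^r$ consist of a symmetric regular grid with $\lfloor p^{1/r}\rfloor^r$ points, together with copies of the origin. Let $\theta(x)=(x+x^3)/2$, which is odd and maps $[-1,1]$ diffeomorphically onto itself. Consider the loadings

$$
v_j^{A}=t_j/\sqrt r,\qquad v_j^{B}=(\theta(t_{j1}),t_{j2},\dots,t_{jr})^\top/\sqrt r .
$$

Both satisfy Assumption 3. Their subspaces are at distance at least $c$, because $\theta$ is not affine.

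For each sample, independently draw a uniform $\sigma\in\{\pm1\}^r$ and a fair coin. Put $pX^*_{j}=1+\zeta_j/(2r)$, where $\zeta_j$ is given by the table.

| Model | Heads | Tails |
|---|---|---|
| A | $\sigma_1t_{j1}+\sum_{a\ge2}\sigma_at_{ja}$ | $\sigma_1\theta(t_{j1})$ |
| B | $\sigma_1\theta(t_{j1})+\sum_{a\ge2}\sigma_at_{ja}$ | $\sigma_1t_{j1}$ |

These are probability vectors of the form (1). For heads, $u=\sigma/\sqrt r$ and $g(x)=1+x/2$. For tails, $u=\sigma_1e_1$, with $g(x)=1+\theta(\sqrt r\,x)/(2r)$ in model A and $g(x)=1+\theta^{-1}(\sqrt r\,x)/(2r)$ in model B. All these links satisfy Assumption 1.

The possible scores do not lie in the union of a line and a hyperplane. For $r=2$, they span three distinct lines. For $r\ge3$, such a union contains at most $2^{r-1}+2<2^r$ sign vectors. By compactness and convergence of the empirical fourth moments, Assumption 2 holds with probability $1-o(1)$ as $n\to\infty$.

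In both models, $\zeta$ has a symmetric distribution and

$$
\mathbb E\zeta_j\zeta_{j'}=\tfrac12\{t_j^\top t_{j'}+\theta(t_{j1})\theta(t_{j'1})\}.
$$

All moments of $X^*$ up to order three therefore agree. With at most three reads per sample, the whole data set has the same distribution under the two priors. The triangle inequality gives an average Bayes risk of at least $c$ for every estimator. The event that Assumption 2 fails contributes $o(1)$, since the loss is bounded. ∎

### A.3 Proof of Corollary 4

Put $F_i(z)=g_i(u_i^\top(J_1z-d))$. By (11), $|F_i(\hat v_j)-\gamma_{ij}|\le C\eta$. Lemma 7, with $\Lambda(v)=J_1^{-1}(v+d)$, bounds the entries of $k_0,k_1,k_2$ by $Ch^{-r-2}$. By Taylor's theorem, the corresponding weighted averages of $\gamma_{ij}$ equal the value, gradient and Laplacian of $F_i$ at $\hat v_1$, up to $O(h^{-r-2}\eta)$.

Lemma 5(b) is an operator norm bound, so it applies to these data-dependent weights. Up to errors $O(h^{-2r-4}\eta)$,

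$$
p^{-1}k_0^\top\hat Mk_2=\int F_i\operatorname{tr}\nabla^2F_i\,dG_1,\qquad p^{-1}\operatorname{tr}(k_1^\top\hat Mk_1)=\int|\nabla F_i|^2\,dG_1,
$$

with the integrands evaluated at $\hat v_1$. Both integrals are bounded, the second is at least $c$, and the first is $1-\alpha$ times the second. Finally, $h^{-2r-4}\eta=o(\varepsilon N^{\kappa/20})$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 6

Constants in this proof do not depend on $\rho$. Let $y_j$ be row $j$ of $\sqrt p\,M^{1/2}$. Then $y_j^\top y_{j'}=\int\gamma_{ij}\gamma_{ij'}dG_1$. Assumption 1 and (6) give

$$
c|v_j-v_{j'}|\le|y_j-y_{j'}|\le C|v_j-v_{j'}|. \tag{12}
$$

Let $\check M=(\hat M-\eta I)_+$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$. The $a$th eigenvalue of $\check M$ is at most $\mu_a$, and $\|\check M-M\|\le2\eta$. For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ [2, Theorem X.1.1].

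Thus every singular value of $\check M^{1/2}-M^{1/2}$ is at most $\sqrt{2\eta}$. By Weyl's inequality, the $(2a-1)$th is also at most $2\sqrt{\mu_a}$. Approximating each $g_i(u_i^\top v)$ by a function constant on at most $k$ common cubes shows that $\sum_{a>k}\mu_a\le Ck^{-2/r}$. Consequently,

$$
\frac1p\sum_j|\hat y_j-y_j|^2=|\check M^{1/2}-M^{1/2}|^2\le\min_k\,(4k\eta+Ck^{-2/r})=o(1).
$$

All but $o(p)$ taxa therefore satisfy $|\hat y_j-y_j|\le\rho^2/4$. Call them *accurate*. For an accurate $j$, Assumption 3 and (12) give $|\mathcal C(j)|\ge c\rho^{2r}p-o(p)$. So every accurate taxon is dense when $\rho$ is small.

Consider any tuple $j_0,\dots,j_r$ admissible in Step 1. Each $\mathcal C(j_a)$ contains an accurate taxon, whose loading we call $b_a$. All its other accurate members have loadings within $C\rho^2$ of $b_a$. The matrix $H$ with columns $(b_a-b_0)/\rho$ has norm at most $C$, by (12). Taylor expansion shows that the Gram matrix of the vectors $(\hat y_{j_a}-\hat y_{j_0})/\rho$ is

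$$
H^\top\Big\{\int g_i'(u_i^\top b_0)^2u_iu_i^\top dG_1\Big\}H+O(\rho).
$$

The matrix in braces has eigenvalues in $[c,C]$.

Take a simplex in $\Omega$ with edges $c'\rho e_a$ from one vertex, where $c'$ is a small constant. There are accurate taxa within $\rho^2$ of its vertices. They form an admissible tuple whose normalized Gram determinant is at least $c$. The maximizing tuple therefore has $|\det H|\ge c$, and hence $\|H^{-1}\|\le C$.

For this tuple and every unit $i$, the definition of $\phi$ gives

$$
m_i=g_i'(u_i^\top b_0)H^\top u_i+O(\rho).
$$

It follows that, for $|v|<2$,

$$
H^{-\top}D\Psi(v)=\int g_i'(u_i^\top v)\,g_i'(u_i^\top b_0)\,u_iu_i^\top\,dG_2+O(\rho).
$$

For small $\rho$, the symmetric part of this matrix is at least $cI$. Integration along a segment gives

$$
(v-v')^\top H^{-\top}\{\Psi(v)-\Psi(v')\}\ge c|v-v'|^2 .
$$

This proves the lower Lipschitz bound. The $m_i$ are bounded, so Assumption 1 bounds $\Psi$ in $C^s$. The inverse function theorem gives the bound for $\Phi$. ∎

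### B.2 Proof of Lemma 7

This is a standard norming argument for scattered points; compare [16]. Choose $v\in\Omega$ with $|z-\Lambda(v)|\le C\eta$. Shrink the inner ball of $\Omega$ toward $v$ by a factor $ch$. The resulting ball lies in $\Omega$, by convexity. Since $\Lambda$ is open and bi-Lipschitz, the part of $\Lambda(\Omega)$ within $h/4$ of $z$ contains a ball of radius $ch$.

By equivalence of norms on polynomials of fixed degree, $|\beta^\top\Pi((\cdot-z)/h)|\ge c|\beta|$ at some point of this ball. Its gradient is at most $C|\beta|/h$ within distance $h$ of $z$. The same lower bound, with a smaller constant, therefore holds within distance $c'h$ of that point.

Assumption 3 and (7) place at least $cph^r$ of the $z_j$ in this last ball. ∎

### B.3 Proof of Lemma 8

By Lemma 7, the inverse matrix in (3) has norm at most $Ch^{-r}$. Thus $|\ell_l(j)|\le Ch^{-r-1}$, and $\ell_l(j)=0$ unless $|\hat w_j-\hat w_l|\le h$. Polynomial reproduction and Taylor's theorem give

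$$
\frac1p\sum_j\ell_l(j)\Gamma_i(\hat w_j)=\nabla\Gamma_i(\hat w_l)+O(h^{s-r-1}). \tag{13}
$$

The reads are governed by $\gamma_{ij}=\Gamma_i(w_j)$, so we must replace $\hat w_j$ by $w_j$ in the argument of $\Gamma_i$. The function $K\Pi$ is bounded and Lipschitz. Hence

$$
\frac1p\sum_j(K\Pi)(t_{lj})\{\Gamma_i(\hat w_j)-\Gamma_i(w_j)\}
=\frac1p\sum_j(K\Pi)\Big(\frac{w_j-w_l}h\Big)\nabla\Gamma_i(w_j)^\top(\hat w_j-w_j)+O(\eta^2/h).
$$

Each component of the sum on the right has the form $p^{-1}\sum_ja_j^\top(\hat w_j-w_j)$. The vectors $a_j$ are bounded and independent of the data in fold 2. Lemma 5(a), applied to a constant multiple of $F(x)=a_{x_1}^\top\phi(x_2)$, bounds this component by $C\Delta$. The bound holds simultaneously for all $i$ and $l$. Together with (7) and (13), it gives

$$
d_{il}:=\frac1p\sum_j\ell_l(j)\gamma_{ij}=\nabla\Gamma_i(\hat w_l)+O(h^{-r-2}\Delta). \tag{14}
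$$

Now condition on folds 1 and 2. Each entry of $\hat Q_l$ is the average over fold 3 of a function bounded by $Ch^{-4r-4}$. By Lemma 5(a), uniformly in $l$ and $|A|\le1$,

$$
\langle A,\hat Q_lA\rangle=\int|A^\top d_{i1}\wedge d_{il}|^2\,dG_3+O(h^{-4r-4}\Delta).
$$

The gradients in (14) are bounded. Substituting (14) and using (7) completes the proof. ∎

### B.4 Proof of Lemma 9

The argument shows that the first prolongation of the equation $q(D\psi)=0$ vanishes, in the terminology of [18].

Let $R=(R_1,\dots,R_r)$ be a tuple of symmetric matrices, and write $R(u)=\sum_ku_kR_k$. If $R_k=\nabla^2\psi_k$, then $(\partial_aD\psi)^\top u=R(u)e_a$. We must therefore bound

$$
\sum_a\int|R(u)e_a\wedge u|^2\,dG
$$

away from zero, where $|R|=1$ and $G$ is a probability measure on the closed unit ball satisfying the last inequality of (6). This set of pairs $(R,G)$ is compact, and the expression is continuous. It suffices to show that it never vanishes.

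Suppose that it does. For every nonzero $u$ in the support of $G$, all columns of $R(u)$ are parallel to $u$. By symmetry, $R(u)=\beta(u)uu^\top$ for a scalar $\beta(u)$.

By (6), the support contains a basis $b_1,\dots,b_r$. Since $R\ne0$, we may assume that $\beta(b_1)\ne0$. For any nonzero $u=\sum_ax_ab_a$ in the support, linearity of $R(\cdot)$ gives

$$
\sum_ax_a\beta(b_a)\,b_ab_a^\top=\beta(u)\sum_{a,a'}x_ax_{a'}\,b_ab_{a'}^\top .
$$

If $x_1\ne0$, the coefficient of $b_1b_1^\top$ shows that $\beta(u)\ne0$. The coefficients of $b_1b_a^\top$ then give $x_a=0$ for all $a\ge2$.

The support thus lies in the union of the line $\mathbb Rb_1$ and the hyperplane spanned by $b_2,\dots,b_r$. This contradicts (6). ∎

## Appendix C. Concentration Inequalities

**Proof of Lemma 5.** In model (1), set $\xi_{ij}=1$. Put

$$
S_i=\frac1p\sum_j\xi_{ij}\gamma_{ij},\qquad\bar X_{ij}=\frac{\xi_{ij}\gamma_{ij}}{p\max(S_i,1/2)}\le\frac Cp .
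$$

Since $\mathbb ES_i=1$, Hoeffding's inequality gives $\bar X=X$ outside an event of probability at most $Ne^{-cp}$. This event is also negligible for the second moments in (c), because $|\phi|\le C$ and $|\hat w_j|\le Cp$. We bound three sources of error. The last two are absent in model (1).

*Sampling of reads.* Given the $\xi_{ij}$, the blocks are independent. For (a), Hoeffding's inequality gives an error at most $N^{-1/2}\log N$ with high probability.

In (b) and (c), the summands have norm at most $Cp/N=C\varepsilon^2$. Their total variance, in the matrix sense for (b), is at most $C\varepsilon^2$, because $X_{ij}\le C/p$. The scalar and matrix Bernstein inequalities [20] give errors at most $\eta/3$ with high probability.

*Fluctuation of the dropout factors.* Write the conditional means in terms of $\bar X$. Changing one $\xi_{ij}$ changes $\bar X_i$ by $O(1/p)$ in $\ell_1$ norm. It therefore changes the conditional mean in (a) by $O(\omega_i/p)$. By (6),

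$$
\sum_{i,j}\omega_i^2/p^2\le C/N .
$$

The bounded differences inequality gives an error at most $N^{-1/2}\log N$ with high probability.

The conditional means in (b) and (c) are

$$
\sum_i\omega_i\,p\bar X_i\bar X_i^\top\qquad\text{and}\qquad\sum_i\omega_i\,p\bar X_{ij}\sum_{j'}\bar X_{ij'}\phi(j').
$$

They are weighted averages of independent terms of bounded norm, with $\sum_i\omega_i^2\le\max_i\omega_i\le C\varepsilon^2$. Their variances are at most $C\varepsilon^2$, and Bernstein's inequalities again give errors at most $\eta/3$ with high probability.

*Bias from normalization.* Take distinct taxa $j_1,\dots,j_m$, with $m\le4$. Let $S_i'$ be $S_i$ with their factors $\xi_{ij_a}$ replaced by one. Then $|S_i-S_i'|\le C/p$. Moreover, $S_i'$ is independent of these factors, with mean one and variance $O(1/p)$.

The function $y\mapsto\max(y,1/2)^{-m}$ is Lipschitz and equals $1-m(y-1)+O((y-1)^2)$ for $y\ge0$. Hence

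$$
\mathbb E\prod_{a=1}^m\bar X_{ij_a}=\{1+O(1/p)\}\prod_{a=1}^m\frac{\gamma_{ij_a}}p .
$$

For tuples with a repeated taxon, both products are $O(p^{-m})$. The bias is therefore $O(1/p)$ in (a) and (c). In (b), it is $O(p^{-2})$ off the diagonal and $O(p^{-1})$ on the diagonal, so its operator norm is $O(1/p)$.

Finally, $N^{-1/2}\le\varepsilon N^{-\kappa/2}$ in both theorems, and $1/p\le\varepsilon N^{-3\kappa/2}$ in Theorem 2. Adding the three errors proves all the claims. ∎
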